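# Transport-preconditioned Signal-to-Noise Ratios: constant-factor bounds on the Expected Information Gain for Gaussian likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expected Information Gain (EIG) of a Bayesian experiment lies between two signal-to-noise ratios (SNR) built from covariance and Fisher information matrices. Outside the linear-Gaussian setting these bounds can be arbitrarily loose, and Doumbouya, Vidard and Zahm suggested tightening them with transport maps. We study how much such maps can achieve. Consider data $G(\theta)+\varepsilon$ with Gaussian noise, any prior and any square-integrable forward model. We show that each bound can be brought within a universal constant factor of the EIG by a diffeomorphism acting on the observed data and on additional independent Gaussian variables. The factor depends neither on the dimension nor on the noise level, and it tends to one when the EIG is large compared with the number of observations. The two bounds use different maps, which depend on the design but not on $\theta$. Counterexamples show that the result fails with a bounded number of additional variables, with one map for both bounds, with maps acting sensor by sensor, and with general nuisance parameters. These are existence results: we do not claim that the maps can be computed efficiently.

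## 1. Introduction

In Bayesian optimal experimental design, one chooses which data to collect in order to learn a parameter $\theta$. When the observed data are $Y_m=W_m^\top Y$ for a design matrix $W_m$ with $m$ columns, the usual criterion is the Expected Information Gain [2, 3],
$$
\mathrm{EIG}(W_m)=\mathbb E\big[\mathrm D_{\rm KL}(\pi_{\theta|Y_m}\|\pi_\theta)\big]=I(\theta;Y_m).
$$
Doumbouya, Vidard and Zahm [1] enclosed this quantity between two determinant ratios. For a data vector $S$, their inequalities read
$$
\frac12\ln\frac{|\mathcal I_S^{-1}|}{|\mathbb E[\mathrm{Cov}(S|\theta)]|}
\;\le\; I(\theta;S)\;\le\;
\frac12\ln\frac{|\mathrm{Cov}(S)|}{|\mathbb E[\mathcal I_{S|\theta}]^{-1}|},
\tag{1}
$$
where $\mathcal I_S$ and $\mathcal I_{S|\theta}$ are the Fisher information matrices of the densities of $S$ and $S|\theta$. For Gaussian likelihoods the upper bound also appears in [4]. Both bounds are exact for linear-Gaussian problems. In general, the gap and the quasi-optimality constants of [1] grow without limit with the non-Gaussianity of the data. The conclusion of [1] proposes transport preconditioning as a possible remedy.

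If the transport may depend on $\theta$, one can Gaussianize each conditional law and recover the EIG from Jacobian determinants. This is the density-approximation approach of [5, 6], and it gives up the form (1). To keep that form, we use invertible maps that do not see $\theta$. One map must then serve all the conditional laws at once. The related practice of Gaussianizing the marginals before applying a Gaussian formula is studied in [7, 8]. Painsky and Tishby [7] showed that it is limited by the nonlinear canonical correlations and can miss much of the information. We know of no earlier guarantee that such a preconditioned bound captures a fixed fraction of the EIG for every prior.

In this work, we prove such a guarantee for the model $Y=G(\theta)+\varepsilon$ with Gaussian noise and $\mathbb E\|G(\theta)\|^2<\infty$. As in augmented normalizing flows [9], we append independent Gaussian variables to the data before applying the map. For a fixed design, let $L^\star$ and $U^\star$ be the best lower and upper bounds that (1) then provides, each optimized separately. We show that
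$$
c\,\mathrm{EIG}\le L^\star\le \mathrm{EIG}\le U^\star\le C\,\mathrm{EIG}
$$
with universal constants. Moreover, $L^\star/\mathrm{EIG}$ and $U^\star/\mathrm{EIG}$ tend to one as $\mathrm{EIG}/m\to\infty$, uniformly over these models. No smoothness, log-concavity or identifiability is assumed.

The lower bound rests on a Lipschitz embedding that spreads the information over many coordinates. Its scales are indexed by probability mass, an idea taken from measured descent [10], and its analysis uses a truncation familiar from Gaussian multiplicative chaos [11]. The upper bound rests on the Poisson functional representation [12], in the randomized form introduced in [13] for differential privacy. We control the Fisher information of that representation and turn it into a diffeomorphism.

Section 2 states the main results and Section 3 constructs the two preconditioners. Section 4 shows by examples that the main features of the statement are necessary. The remaining proofs are in the appendices.

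## 2. Problem statement and main results

Throughout, $c,C>0$ denote universal constants whose values may change from line to line. The noise $\varepsilon\sim\mathcal N(0,\Sigma_{\rm obs})$, with $\Sigma_{\rm obs}\succ0$, is independent of all parameters. The forward model $G$ is measurable and square integrable. Following [1], we distinguish two settings.

- **Standard setting.** The observable data are $G(\theta)+\varepsilon$, and the prior is arbitrary.
- **Goal-oriented setting.** The observable data are $G(\eta)+\varepsilon$, and $(\theta,\eta)$ has an arbitrary joint law. This includes the standard setting and models with nuisance parameters.

Fix a design $W_m$ of rank $m$. From now on, $Y$ denotes the whitened *observed* data,
$$
Y=X+Z,\qquad X=(W_m^\top\Sigma_{\rm obs}W_m)^{-1/2}W_m^\top G,\qquad Z\sim\gamma_m:=\mathcal N(0,I_m),
$$
and $\mathrm{EIG}=I(\theta;Y)$.

A *preconditioner* consists of an integer $N\ge0$ and a $C^\infty$ diffeomorphism $T$ of $\mathbb R^{m+N}$. It produces the data
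$$
S=T(Y,\zeta),
$$
where the *lifting variables* $\zeta\sim\gamma_N$ are independent of everything else. Then $I(\theta;S)=\mathrm{EIG}$. Let $L(T)$ and $U(T)$ be the left and right sides of (1), set to $-\infty$ and $+\infty$ respectively when a matrix they involve is not finite. Define
$$
L^\star=\sup_T L(T),\qquad U^\star=\inf_T U(T).
$$

We call $T$ *Gaussianizing* if $S\sim\gamma_{m+N}$. In that case $\mathcal I_S=I$, so
$$
L(T)=-\tfrac12\ln\big|I-\mathrm{Cov}(\mathbb E[S|\theta])\big|\ \ge\ \tfrac12\,\mathbb E\big\|\mathbb E[S|\theta]\big\|^2 .
$$
Let $L^\star_\gamma$ be the supremum of the last quantity over Gaussianizing preconditioners. Thus $L^\star_\gamma\le L^\star$.

In the standard setting, the remainders are expressed through
$$
\mathrm{DFS}=\mathbb E\|X-\mathbb E[X|Y]\|^2\ \le\ \min\{m,\,2\,\mathrm{EIG}\}.
$$
For linear-Gaussian problems this is the number of *degrees of freedom for signal* [14]. We also use the function
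$$
\Delta(I,n)=\sqrt{nI\ln(e+I/n)},
$$
which is nondecreasing in both arguments.

**Theorem 2.1 (Main result).** In the standard setting, for every prior, every square-integrable forward model and every design,
$$
c\,\mathrm{EIG}\ \le\ L^\star\ \le\ \mathrm{EIG}\ \le\ U^\star\ \le\ C\,\mathrm{EIG}.
\tag{2}
$$
Furthermore,
$$
L^\star\ \ge\ L^\star_\gamma\ \ge\ \mathrm{EIG}-C\,\Delta(\mathrm{EIG},1+\mathrm{DFS}),
\tag{3}
$$
$$
U^\star\ \le\ \mathrm{EIG}+2\,\mathrm{DFS}+C(1+\mathrm{EIG})^{1/3}.
\tag{4}
$$

*Proof.* See Appendix E. ∎

The relative errors in (3) and (4) vanish as $\mathrm{EIG}/(1+\mathrm{DFS})\to\infty$. For the design problem, the theorem gives quasi-optimality constants that no longer involve the non-Gaussianity of the model.

**Corollary 1 (Quasi-optimality).** In the standard setting, let $\mathcal K_m$ be any set of rank-$m$ designs and let $\mathrm{OPT}=\sup_{\mathcal K_m}\mathrm{EIG}$. If $\widehat W_m$ maximizes $L^\star$ over $\mathcal K_m$, then
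$$
\mathrm{EIG}(\widehat W_m)\ \ge\ \max\big\{c\,\mathrm{OPT},\ \mathrm{OPT}-C\Delta(\mathrm{OPT},m)\big\}.
$$

*Proof.* We have $\mathrm{EIG}(\widehat W_m)\ge L^\star(W_m)$ for every $W_m\in\mathcal K_m$. Apply (2) and (3), with $\mathrm{DFS}\le m$. ∎

**Remark 2.2 (Without preconditioning).** The two design criteria of [1] have no such guarantee. Suppose that we must choose one of two sensors with unit noise and signals
$$
X_1=2g+\sqrt s\,\sigma,\qquad X_2=\sqrt s\,b\,g'.
$$
Here $g,g'$ are standard Gaussians, $\sigma$ is a fair sign, $b$ is a fair bit, and all four are independent. Sensor 1 has the larger variance. The Fisher information of $Y_1$ is at most $1/5$. That of $Y_2$ equals $1-\mathbb E[\mathrm{Var}(X_2|Y_2)]$, which is at least $1/2-o(1)$ as $s\to\infty$, as the estimator $Y_2\mathbf 1_{|Y_2|>s^{1/10}}$ shows. For large $s$ both criteria therefore select sensor 1. Its EIG is at most $\ln(2\sqrt5)$, while the EIG of sensor 2 is at least $\frac14\ln(1+s)$.

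**Remark 2.3 (Information as explained variance).** Talagrand's transport inequality [15] gives $\frac12\mathbb E\|\mathbb E[S|\theta]\|^2\le I(\theta;S)$ whenever $S$ is standard Gaussian. Inequality (3) is a converse: in suitable coordinates, the information in a standard experiment with $\mathrm{EIG}\gg1+\mathrm{DFS}$ is, to first order, half the variance explained by $\theta$. If $T$ is exactly Gaussianizing, any regression function $f$ also yields the valid bound $\mathrm{EIG}\ge-\frac12\ln|\mathbb E[(S-f(\theta))(S-f(\theta))^\top]|$. Regression errors then act in the safe direction, unlike the denoising errors in [1, Section 3.2].

In the goal-oriented setting, the gap of the unpreconditioned bounds splits as $U(\mathrm{id})-L(\mathrm{id})=A+B$, where
$$
A=\tfrac12\ln\big(|\mathrm{Cov}(Y)|\,|\mathcal I_Y|\big),\qquad
B=\tfrac12\ln\big(|\mathbb E[\mathrm{Cov}(Y|\theta)]|\,|\mathbb E[\mathcal I_{Y|\theta}]|\big).
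$$
These are the sums $\frac12\sum\ln\alpha_i$ and $\frac12\sum\ln\beta_i$ of [1, Proposition 1], computed for the observed data. The next result removes the dependence on $A$. Section 4.4 shows that $B$ cannot be dropped from its first inequality.

**Theorem 2.4 (Goal-oriented bounds).** In the goal-oriented setting,
$$
L^\star_\gamma\ge\mathrm{EIG}-B-C\Delta(\mathrm{EIG},m),
\qquad
U^\star\le\mathrm{EIG}+B+Cm+C(\mathrm{EIG}+B)^{1/3}.
$$

*Proof.* See Appendix E. ∎

## 3. Constructing the preconditioners

For a square-integrable random vector $V$, we write
$$
\mathcal M(V)=I(V;V+Z'),
$$
where $Z'$ is an independent standard Gaussian vector. In the standard setting, $\mathrm{EIG}=\mathcal M(X)$.

### 3.1 Embedding-based preconditioner

We start from a statistic $V$ of the data that is well predicted by $\theta$. We add features $u(V)$ to the lifting variables and then Gaussianize. The features must satisfy three requirements:

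- they are Lipschitz, so that $\theta$ still predicts them;
- their energy $\frac12\mathbb E\|u(V)\|^2$ is about $\mathcal M(V)$ or more;
- $u(V)+\zeta$ is nearly Gaussian, so that the Gaussianization barely moves it.

Let $\mu$ be the law of $V$ on $\mathbb R^m$, and let $B(x,r)$ denote the open ball. For integers $t\ge1$, set
$$
r_t(x)=\sup\{r\ge0:\ \mu(B(x,r))\le e^{-t}\}.
$$
Let $\psi$ be a Hilbert-space feature map with $\langle\psi(x),\psi(x')\rangle=e^{-\|x-x'\|^2/2}$. It is $1$-Lipschitz. Let $a(v)=\cos(\pi v/2)\mathbf 1_{|v|\le1}$. Given parameters $K\ge1$, $\delta\in(0,1]$ and $\lambda_t\in[0,1]$, define
$$
\Phi_t(x)=\Big(a(\log_2r_t(x)-k)\,\psi(2^{-k}Kx)\Big)_{k\in\mathbb Z},
\qquad
w_t(x)=\min\Big\{1,\Big(\frac{2r_t(x)}{\sqrt{\delta t}}-1\Big)_+\Big\},
$$
with $\Phi_t(x)=0$ if $r_t(x)=0$. The features are
$$
u(x)=(u_t(x))_{t\ge1},\qquad u_t(x)=\sqrt{2\lambda_t}\;w_t(x)\,\Phi_t(x).
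\tag{5}
$$
Block $t$ has energy at most one and locates $x$ within a ball of mass at most $e^{-t}$. The weight $w_t$ switches the block off when that ball is too small for the Lipschitz requirement.

**Proposition 1 (Embedding-based bound).** In the goal-oriented setting, let $V$ be a square-integrable $\mathbb R^m$-valued function of $Y$, and let $D=\mathbb E\|V-\mathbb E[V|\theta]\|^2$. Then
$$
\mathcal M(V)\le C(L^\star_\gamma+D).
\tag{6}
$$
Moreover, for all $0\le I\le\mathcal M(V)$ and $n\ge1+D$,
$$
L^\star_\gamma\ge I-C\Delta(I,n).
\tag{7}
$$

*Proof.* See Appendix B. ∎

### 3.2 Quantization-based preconditioner

A *soft quantizer* is a finite or countable family of centres $x_j\in\mathbb R^m$ and smooth positive functions $\chi_j$ with $\sum_j\chi_j=1$, the series being differentiable term by term. It draws an index $J$ with $\mathbb P(J=j\,|\,Y,\theta)=\chi_j(Y)$. Our second preconditioner stores $J$ in the lifting variables and replaces $Y$ by the residual $Y-x_J$.

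**Proposition 2 (Quantization-based bound).** In the goal-oriented setting, change the data linearly so that $\mathbb E[\mathcal I_{Y|\theta}]=I_m$. For every soft quantizer,
$$
U^\star\le\Psi(H(J))+\tfrac12\big(\mathbb E\|Y-x_J\|^2-m\big)+\tfrac12\,\mathbb E\|\nabla\ln\chi_J(Y)\|^2,
\tag{8}
$$
where $H(J)$ is the Shannon entropy and $\Psi(h)=h+C\min\{h,h^{1/3}\}$.

*Proof.* See Appendix C. ∎

The quantizer is built from an ensemble. Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit-rate Poisson process. Following [12, 13], put
$$
x_j=X_j,\qquad
\chi_j(y)=\frac{\Gamma_j^{-2}e^{-\|y-X_j\|^2}}{\sum_k\Gamma_k^{-2}e^{-\|y-X_k\|^2}}.
\tag{9}
$$
To treat weak signals, we also fix a Borel set $\mathcal A$ and a point $x_0$. All indices with $X_j\notin\mathcal A$ are merged into a single index $0$ with centre $x_0$.

**Proposition 3 (Ensemble quantizer).** Let $X$ be any square-integrable random vector in $\mathbb R^m$, let $Y=X+Z$, and let $q=\mathbb P(X\in\mathcal A)$. For every $\alpha\in(0,1]$, the following hold on average over the ensemble:
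$$
\begin{aligned}
H(J)&\le h_2(q)+q\ln(1/\alpha)+(1+\alpha)\big(\mathcal M(X)+Cq\big),\\
\mathbb E\|Y-x_J\|^2&=m+\mathbb E\big[\|X-x_0\|^2\mathbf 1_{X\notin\mathcal A}\big],\\
\mathbb E\|\nabla\ln\chi_J(Y)\|^2&\le4\,\mathbb E\|X-\mathbb E[X|Y]\|^2 .
\end{aligned}
$$
Here $h_2$ is the binary entropy.

*Proof.* See Appendix D. ∎

### 3.3 Summary

The table lists the preconditioners used in the standard setting.

| Bound | Preconditioner | Guarantee |
|---|---|---|
| Lower | Identity | $L\ge\mathrm{DFS}/2$ |
| Lower | Features of the denoiser $\mathbb E[X\vert Y]$, then Gaussianization | (3) and (6) |
| Upper | Index and residual of the quantizer (9) | (4) and $U^\star\le C\,\mathrm{EIG}$ |

The first two rows are complementary. The identity suffices when DFS is comparable to the EIG, and the embedding covers the remaining case.

## 4. Analytical illustration

We give four examples, each of which rules out a natural strengthening of Theorem 2.1. We use the fact that $L$ and $U$ are unchanged by invertible affine transformations of $S$.

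### 4.1 The number of lifting variables must grow

**Proposition 4.** Let $m=1$, $\theta=(b,g)$ and $X=\sqrt s\,b\,g$. Here $g\sim\gamma_1$, and $b$ is an independent Bernoulli variable with parameter $q\in(0,1/2]$. Then $0\le\mathrm{EIG}-\frac q2\ln(1+s)\le\ln2$, while every preconditioner with $N$ lifting variables satisfies
$$
L(T)\le C(N+1),\qquad U(T)\ge\tfrac12\ln(1+s)-(N+1)\ln(1/q).
$$

For fixed $N$ and $s\to\infty$, the lower bound thus captures a vanishing fraction of the EIG. The upper bound is asymptotically too large by a factor of at least $1/q$.

*Proof.* The estimate of the EIG follows by conditioning on $b$. Each of $\mathrm{Cov}(S)$ and $\mathbb E[\mathcal I_{S|\theta}]$ dominates $q$ times its analogue conditioned on $b=1$. Applying (1) conditionally on $b=1$ gives the bound on $U$.

For $L$, append two independent Gaussian coordinates, which leaves $L$ unchanged, and let $n=N+3$. Normalize so that $\mathcal I_S=I_n$. Let $f$ be the density of $S$, and let $f_0$ be its density given $b=0$. Hölder's inequality and Sobolev's inequality, whose constant is $O(1/n)$ [19], give
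$$
\int f^{1+2/n}\le\|\sqrt f\|^2_{2n/(n-2)}\le\frac Cn\,\mathrm{trace}(\mathcal I_S)=C.
$$
Since $f\ge f_0/2$, Jensen's inequality and the Gaussian maximum entropy bound give
$$
\int f^{1+2/n}\ge\tfrac14e^{-2h(f_0)/n}\ge c\,|\mathrm{Cov}(f_0)|^{-1/n}.
$$
Finally $\mathbb E[\mathrm{Cov}(S|\theta)]\succeq\frac12\mathrm{Cov}(f_0)$, so $L(T)\le Cn$. ∎

### 4.2 One preconditioner cannot serve both bounds

**Proposition 5.** Let $m=1$ and $X=s\theta$, with $\theta$ uniform on $\{1,\dots,k\}$ and $k\ge2$ fixed. As $s\to\infty$, we have $\mathrm{EIG}\to\ln k$. However, uniformly over all preconditioners with $U(T)\le s^2/32$, we have $L(T)\le o(1)$.

*Proof.* Rounding $Y/s$ recovers $\theta$ with error probability at most $e^{-s^2/8}$. This gives the limit of the EIG. It also gives, for every scalar function $f$,
$$
\mathbb E[\mathrm{Var}(f(\theta)|Y)]\le2k\,e^{-s^2/8}\,\mathrm{Var}(f(\theta)).
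$$

Normalize so that $\mathbb E[\mathcal I_{S|\theta}]=I$. The Cramér–Rao inequality gives $\mathrm{Cov}(S)\succeq I$, hence $\|\mathrm{Cov}(S)\|_{\rm op}\le e^{2U(T)}$. Let $\rho_\theta=\nabla\ln\pi_{S|\theta}(S|\theta)$, so that $\rho=\mathbb E[\rho_\theta|S]$ is the score of $S$. Put
$$
v=\mathbb E[S|\theta],\qquad R=\mathbb E\big[(v-\mathbb E[v|Y])\,\rho_\theta^\top\big].
$$
The matrix $R$ has rank at most $k$. By the Cauchy–Schwarz inequality,
$$
\|R\|_{\rm op}\le\sqrt{2k}\,e^{U(T)-s^2/16}=o(1).
$$
Since $\mathbb E[S\rho^\top]=-I$ and $\mathbb E[v\rho_\theta^\top]=0$, we have $\mathbb E[(S-v)\rho^\top]=R-I$. The Cauchy–Schwarz inequality for determinants yields
$$
e^{-2L(T)}=|\mathbb E[\mathrm{Cov}(S|\theta)]|\,|\mathcal I_S|\ \ge\ |I-R|^2\ \ge\ (1-\|R\|_{\rm op})^{2k}.\qquad∎
$$

### 4.3 Sensors cannot be preconditioned separately

Maps acting on each sensor separately would be convenient, because they commute with sensor selection. They do not suffice.

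**Proposition 6.** Let $\theta$ be uniform on $\mathbb F_2^k$, and let $X_i=(-1)^{i\cdot\theta}$ for the $m=2^k-1$ nonzero vectors $i\in\mathbb F_2^k$. Then $\mathrm{EIG}\le\ln(m+1)$. If $S=(T_i(Y_i,\zeta_i))_i$ with independent lifting variables $\zeta_i$, then $U(T)\ge cm$.

*Proof.* The first claim is $\mathrm{EIG}\le H(\theta)$. The blocks of $S$ are pairwise independent, and they are independent given $\theta$. Both matrices in $U(T)$ are therefore block diagonal. Applying (1) to each block gives $U(T)\ge\sum_iI(\theta;Y_i)=cm$. ∎

### 4.4 Nuisance parameters are an obstruction

The next example uses the point–line pair from the theory of common information [20].

**Proposition 7.** Let $q$ be prime. Let $\theta=(\theta_1,\theta_2)$ and the nuisance parameter $\nu$ be independent and uniform on $\mathbb F_q^2$ and $\mathbb F_q$. Set $P=(\nu,\theta_1\nu+\theta_2)$ and $X=s\,\iota(P)$, where $\iota:\mathbb F_q^2\to\{1,\dots,q^2\}$ is a bijection. Then $\mathrm{EIG}\to\ln q$ as $s\to\infty$, while $L^\star\le2(\ln q)/q$ for every $s$.

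*Proof.* As $s\to\infty$, the EIG tends to $I(\theta;P)=\ln q$. The variables $\theta_1x+\theta_2$, for $x\in\mathbb F_q$, are uniform and pairwise independent. Hence $\mathrm{Var}(\mathbb E[f(P)|\theta])\le\mathrm{Var}(f(P))/q$ for every $f$. Applying this to linear forms of $\mathbb E[S|P]$ gives
$$
\mathbb E[\mathrm{Cov}(S|\theta)]\succeq\Big(1-\frac1q\Big)\mathrm{Cov}(S)+\frac1q\,\mathbb E[\mathrm{Cov}(S|P)].
$$
Now use the concavity of $\ln|\cdot|$, the inequality $\mathrm{Cov}(S)\succeq\mathcal I_S^{-1}$, and (1) for the pair $(P,S)$. They give $L(T)\le I(P;S)/q\le2(\ln q)/q$. ∎

## 5. Conclusion

For square-integrable models with a Gaussian likelihood, the looseness of the SNR bounds is, up to universal factors, a matter of coordinates. After lifting and a suitable diffeomorphism, each bound is comparable to the EIG. Each is exact to first order when the information is large compared with $1+\mathrm{DFS}$. In general the two bounds need different coordinates, the lifting is indispensable, and nuisance parameters can defeat the lower bound.

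Several questions remain. We have not shown that the remainders in (3) and (4) are optimal. The maps depend on the design and on the law of the data, so they do not retain the separation between offline computation and design optimization obtained in [1]. For bounded forward models, Remark B.1 bounds the number of lifting variables needed in (3), but we give no such bound for (4). The cost of learning either map from samples is open.

## Appendix A. Basic properties of Gaussian channels

We use the following classical facts [18]. For a random vector $S$ with finite covariance and finite Fisher information,
$$
\tfrac12\ln|2\pi e\,\mathcal I_S^{-1}|\le h(S)\le\tfrac12\ln|2\pi e\,\mathrm{Cov}(S)|,
\qquad
h(S+Z')\le h(S)+\tfrac12\mathrm{trace}(\mathcal I_S).
\tag{10}
$$
Fisher information is convex in the density, so $\mathcal I_S\preceq\mathbb E[\mathcal I_{S|\theta}]$. Applying the entropy bounds to $S$ and $S|\theta$, together with Jensen's inequality, gives (1) for an arbitrary prior.

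The I-MMSE formula [16] states that
$$
\mathcal M(\sqrt s\,V)=\frac12\int_0^s\mathbb E\big\|V-\mathbb E[V\,|\sqrt t\,V+Z']\big\|^2\,\mathrm dt,
$$
and the integrand is nonincreasing. Hence $\mathcal M(V/\sqrt a)\le\mathcal M(V)/a$ for $a\in(0,1]$, and
$$
\tfrac12\mathbb E\|V-\mathbb E[V|V+Z']\|^2\le\mathcal M(V)\le\tfrac12\mathbb E\|V\|^2.
\tag{11}
$$

For two random vectors $V,\widetilde V$ on the same probability space,
$$
\Big|\sqrt{\mathcal M(V)}-\sqrt{\mathcal M(\widetilde V)}\Big|\le\sqrt{\tfrac12\mathbb E\|V-\widetilde V\|^2}.
\tag{12}
$$
Indeed, $V+Z'$ can be formed from observations of $\widetilde V/\sqrt a$ and $(V-\widetilde V)/\sqrt{1-a}$ in independent unit noises. Therefore
$$
\mathcal M(V)\le\frac{\mathcal M(\widetilde V)}{a}+\frac{\mathbb E\|V-\widetilde V\|^2}{2(1-a)}.
$$
Optimizing over $a\in(0,1)$ and exchanging the two vectors gives (12).

Finally, if $\mu$ is the law of $V$, the bounds of Haussler and Opper [17] specialize to
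$$
-\mathbb E\ln\int e^{-\|V-x\|^2/8}\mu(\mathrm dx)\ \le\ \mathcal M(V)\ \le\ -\mathbb E\ln\int e^{-\|V-x\|^2/2}\mu(\mathrm dx).
\tag{13}
$$

## Appendix B. Proof of Proposition 1

### B.1 From features to a Gaussianizing map

**Lemma 1.** Let $F:\mathbb R^m\to\mathbb R^N$ satisfy $\mathcal E:=\frac12\mathbb E\|F(Y)\|^2<\infty$. Put
$$
\kappa=\mathrm D_{\rm KL}(\pi_{F(Y)+\zeta}\|\gamma_N)=\mathcal E-\mathcal M(F(Y)).
$$
Then
$$
\sqrt{L^\star_\gamma}\ \ge\ \Big(\mathcal E-\tfrac12\mathbb E\big\|F(Y)-\mathbb E[F(Y)|\theta]\big\|^2\Big)^{1/2}-\sqrt\kappa .
$$

*Proof.* By (12), the right side is continuous in $F\in L^2(\pi_Y)$. We may thus assume that $F$ is smooth and compactly supported.

The vector $(F(Y)+\zeta,Y)$ has the positive density $\gamma_N(s-F(y))\pi_Y(y)$. Every derivative of this density is dominated by a multiple of a Gaussian mixture, so its marginals and conditional distribution functions are smooth. Its Knothe–Rosenblatt map to $\gamma_{N+m}$ is therefore a smooth diffeomorphism. Composing it with $(y,\zeta)\mapsto(F(y)+\zeta,y)$ gives a Gaussianizing preconditioner.

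The first $N$ coordinates $S_1$ of the output are the Knothe–Rosenblatt image of $F(Y)+\zeta$. Talagrand's inequality holds for this coupling [15], so $\mathbb E\|S_1-F(Y)-\zeta\|^2\le2\kappa$. Taking conditional expectations given $\theta$, we obtain
$$
\|\mathbb E[S_1|\theta]\|_{L^2}\ge\|\mathbb E[F(Y)|\theta]\|_{L^2}-\sqrt{2\kappa}.
$$
Pythagoras' identity concludes the proof. ∎

Both $\mathcal M(V)$ and $D$ are continuous in $V\in L^2$, so we may assume that $V$ takes finitely many values. Each block of $u(V)$ then lies in a finite-dimensional space. Only finitely many blocks are nonzero, because $r_t\le r_1$.

Suppose that $u$ is $\ell$-Lipschitz on the support of $V$. Comparing two conditionally independent copies of $V$ given $\theta$ shows that $\mathbb E\|u(V)-\mathbb E[u(V)|\theta]\|^2\le\ell^2D$. Lemma 1 with $F(Y)=u(V)$ gives
$$
\sqrt{L^\star_\gamma}\ge\big(\mathcal E-\tfrac12\ell^2D\big)_+^{1/2}-\sqrt\kappa.
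\tag{14}
$$
Distinguishing whether $\ell^2D\le\mathcal E/4$ or not, we deduce that
$$
\ell\le C\ \text{ and }\ \kappa\le\tfrac34\mathcal E
\quad\Longrightarrow\quad
\mathcal E\le C(L^\star_\gamma+D).
\tag{15}
$$

### B.2 Three estimates for the features (5)

The radius $r_t$ is finite, $1$-Lipschitz in $x$ and nonincreasing in $t$. The open ball of radius $r_t(x)$ around $x$ has mass at most $e^{-t}$, and the closed ball has mass at least $e^{-t}$.

Since $\sum_ka(v-k)^2=1$, we have $\|\Phi_t(x)\|=1$ when $r_t(x)>0$. Only the indices $k$ with $r_t(x)/2<2^k<2r_t(x)$ contribute to $\Phi_t(x)$. Hence
$$
\|x-x'\|\ge r_t(x)\quad\Longrightarrow\quad\langle\Phi_t(x),\Phi_t(x')\rangle\le e^{-K^2/8}.
\tag{16}
$$

**Lipschitz constant.** The local Lipschitz constant of $w_t\Phi_t$ at $x$ is at most $CK/r_t(x)$. It vanishes unless $r_t(x)\ge\sqrt{\delta t}/2$. If $t_*$ is the largest index with this property, monotonicity gives
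$$
\sum_{t\le t_*}r_t(x)^{-2}\le t_*\,r_{t_*}(x)^{-2}\le4/\delta.
$$
Thus $u$ is $\ell$-Lipschitz on $\mathbb R^m$, with
$$
\ell^2\le CK^2/\delta.
\tag{17}
$$

**Energy.** Let $\tau(x)$ be the number of indices $t\ge1$ with $r_t(x)^2\ge\delta t$. These indices form an initial segment, and $w_t(x)=1$ on it. Let $k_\mu(x)=\int e^{-\|x-x'\|^2/2}\mu(\mathrm dx')$. Restricting this integral to the closed ball of radius $r_{\tau(x)+1}(x)$ gives the second of the inequalities
$$
\mathcal E=\sum_t\lambda_t\mathbb E[w_t(V)^2]\ \ge\ \mathbb E\sum_{t\le\tau(V)}\lambda_t,
\qquad
-\ln k_\mu(x)\le\Big(1+\frac\delta2\Big)(\tau(x)+1).
\tag{18}
$$

**Distance to the Gaussian.** Let $O_t=u_t(V)+\zeta_t$, with independent standard Gaussian blocks $\zeta_t$. Let $V_t'$ be a conditionally independent copy of $V$ given $O_{\le t}$. Applying (11) conditionally on $O_{<t}$ gives
$$
I(V;O_t|O_{<t})\ge\tfrac12\mathbb E\|u_t(V)\|^2-\tfrac12\mathbb E\langle u_t(V),u_t(V_t')\rangle.
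$$
Sum over $t$ with the chain rule. Since $(V,V'_t)$ is exchangeable,
$$
\kappa\le\tfrac12\sum_t\mathbb E\langle u_t(V),u_t(V'_t)\rangle
\le\sum_t\lambda_t\,\mathbb E\big[w_t(V)^2\langle\Phi_t(V),\Phi_t(V'_t)\rangle_+\big].
$$
With the event $\Omega_t=\{\|V-V'_t\|<r_t(V)\}$, inequality (16) yields
$$
\kappa\le e^{-K^2/8}\,\mathcal E+\sum_t\lambda_t\,\mathbb E\big[w_t(V)^2\mathbf 1_{\Omega_t}\big].
\tag{19}
$$
To bound the probability of $\Omega_t$, we use that $V'_t$ has the conditional law $\Lambda_t(x)\mu(\mathrm dx)/Q_t$ given $O_{\le t}$, where
$$
\Lambda_t(x)=\exp\big(\langle u_{\le t}(x),O_{\le t}\rangle-\tfrac12\|u_{\le t}(x)\|^2\big),
\qquad Q_t=\int\Lambda_t\,\mathrm d\mu.
$$

### B.3 Proof of (6)

Take $\delta=1$, $K=4$ and $\lambda_t=\lambda=1/18$. Then $\|u_{\le t}\|^2\le2\lambda t$. Write $\bar u=\mathbb E[u_{\le t}(V)]$. Jensen's inequality gives $\ln Q_t\ge\int\ln\Lambda_t\,\mathrm d\mu$, so
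$$
\mathbb E\Big[\frac{\Lambda_t(x)}{Q_t}\,\Big|\,V\Big]
\le\exp\Big(\langle u_{\le t}(x)-\bar u,u_{\le t}(V)\rangle+\tfrac12\|u_{\le t}(x)-\bar u\|^2+\lambda t\Big)
\le e^{9\lambda t}=e^{t/2}.
$$
Integrating over $x\in B(V,r_t(V))$ gives $\mathbb P(\Omega_t|V)\le e^{-t/2}$. By (19),
$$
\kappa\le(e^{-2}+e^{-1/2})\,\mathcal E\le\tfrac34\mathcal E.
$$
Now (15), (17) and (18) give
$$
\mathbb E[\tau(V)]\le C(L^\star_\gamma+D).
\tag{20}
$$

Next use the single block $u(x)=\frac14(\psi(x)-\mathbb E\psi(V))$ in place of (5). It is centred, $\frac14$-Lipschitz and bounded by $\frac12$. Its energy is $\mathcal E=\frac1{32}\mathbb E[1-k_\mu(V)]$. Let $V'$ be an independent copy of $V$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$
\kappa\le\mathbb E\,e^{\langle u(V),u(V')\rangle}-1\le\mathbb E\langle u(V),u(V')\rangle^2\le\tfrac12\mathcal E.
$$
Hence (15) gives
$$
\mathbb E[1-k_\mu(V)]\le C(L^\star_\gamma+D).
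\tag{21}
$$

By (18), either $\tau\ge1$ and $-\ln k_\mu\le3\tau$, or $\tau=0$ and $k_\mu\ge e^{-3/2}$. In both cases $-\ln k_\mu\le3\tau+5(1-k_\mu)$. Combining this with (13), (20) and (21) proves (6).

### B.4 Proof of (7)

The case $I=0$ is trivial, so let $\rho=n/I$. Since $\Delta(I,n)\ge I\sqrt\rho$ and $L^\star_\gamma\ge0$, we may assume that $\rho$ is below a small universal constant. Choose
$$
\delta=\sqrt{\rho\ln(1/\rho)},\qquad K^2=8\ln(1/\rho),\qquad
\lambda_t=\Big(1-8\sqrt{\ln(et)/t}\Big)_+ .
$$
The sequence $\lambda_t$ is nondecreasing. Fix $t$ with $\lambda_t>0$, and put $b_t=t\lambda_t+\sqrt{8t\ln t}$.

Given $V$, the variable $\ln\Lambda_t(V)$ has law $\mathcal N(v,2v)$, where $v=\frac12\|u_{\le t}(V)\|^2\le t\lambda_t\le t$. The pairs $(V,O_{\le t})$ and $(V'_t,O_{\le t})$ have the same law. Therefore
$$
\mathbb P\big(\ln\Lambda_t(V'_t)>b_t\big)\le t^{-2}.
$$
Moreover, $Q_t$ is the density of $O_{\le t}$ with respect to the standard Gaussian measure, so $\mathbb P(Q_t<t^{-2})\le t^{-2}$.

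Outside these two events, the conditional density $\Lambda_t/Q_t$ at $V'_t$ is at most $t^2e^{b_t}$. Since $\mu(B(V,r_t(V)))\le e^{-t}$, we obtain
$$
\mathbb P(\Omega_t)\le2t^{-2}+t^2e^{b_t-t}\le2t^{-2}+t^2e^{-5\sqrt{t\ln(et)}}\le3t^{-2}.
$$
Thus (19) gives $\kappa\le\rho\,\mathcal E+5$.

By (13) and (18), $\mathbb E[\tau(V)]\ge(1-\delta)I-1$. The piecewise linear interpolation of $\tau\mapsto\sum_{t\le\tau}\lambda_t$ is convex and nondecreasing. Jensen's inequality therefore gives
$$
\mathcal E\ge(1-\delta)I-2-16\sqrt{I\ln(eI)}\ge(1-C\delta)I,
$$
where the last step uses $1/I\le\rho$.

It follows that $\kappa\le C\delta^2\mathcal E$. By (17), we also have $\ell^2D\le CK^2n/\delta\le C\delta\,\mathcal E$. Substituting in (14) yields $L^\star_\gamma\ge(1-C\delta)I$. Since $\delta I\le\Delta(I,n)$, this proves (7). ∎

**Remark B.1 (Size of the lifting).** In the standard setting, suppose that $\|X\|\le R$ with $R\ge1$, and let $n_1=\lceil m\ln(3R)\rceil$. Then (3) can be achieved with $N\le Cn_1^4$.

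To see this, round $V=\mathbb E[X|Y]$ to a $1$-net of the ball with at most $e^{n_1}$ points. This changes $\sqrt{\mathcal M(V)}$ and $\sqrt D$ by at most one. If $\tau(x)\ge t$, then $\mu(\{x\})\le e^{-t}$, and the same holds whenever $w_t(x)>0$. Hence $\mathbb E[w_t(V)^2]\le e^{n_1-t}$, and discarding the blocks $t>n_1$ lowers $\mathcal E$ by at most one.

In each remaining block, apply a linear Johnson–Lindenstrauss map [21] to the points $0$, $\Phi_t(x)$ and $u_t(x)$, with $x$ in the net. Scale it so that their distances are multiplied by factors in $[1-\rho,1]$. This needs $Cn_1/\rho^2$ dimensions. It lowers the energy by a relative amount at most $2\rho$ and adds at most $C\rho$ in (16), so the proof of (7) still applies. Finally, $1/\rho\le\mathcal M(V)\le n_1$.

## Appendix C. Proof of Proposition 2

We may assume that the right side of (8) is finite. Merging indices increases neither $H(J)$ nor the last term of (8), by the Cauchy–Schwarz inequality for the latter. Merge all sufficiently large indices into one with centre $0$, and pass to the limit in $\mathbb E\|Y-x_J\|^2$ by dominated convergence. This reduces the proof to a finite quantizer. Label its indices $0,\dots,N$, with probabilities $p_j$ and with $p_0$ the largest.

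**Encoding the index.** For a density $f$ on $\mathbb R^n$, define the cost
$$
\mathcal C(f)=\frac12\int\big(\|s\|^2+\|\nabla\ln f(s)\|^2\big)f(s)\,\mathrm ds-n.
$$
It is convex in $f$ and additive over products. The inequality $\ln|M|\le\mathrm{trace}(M)-n$ for positive definite $M$ gives
$$
U(T)\le\mathbb E\big[\mathcal C(\pi_{S|\theta})\big].
\tag{22}
$$
For a density $f=g^2\gamma_1$, integration by parts gives $\mathcal C(f)=2\int (g')^2\,\mathrm d\gamma_1$.

For $j\ge1$, let $l_j=\ln(1/p_j)\ge\ln2$, and define $t_j>0$ by
$$
t_j^2=2l_j+2\ln(1+l_j).
$$
Then $t_j\ge1$ and $t_je^{-t_j^2/2}\le p_j$. We use two smooth densities on the line.

- The density $f_j^-$ is proportional to $g_j^2\gamma_1$. The cutoff $g_j$ equals $1$ below $t_j-1/t_j$, vanishes above $t_j$, and satisfies $|g_j'|\le2t_j$. The normalizing integral is at least $1/2$, so $\mathcal C(f_j^-)\le Ct_je^{-t_j^2/2}\le Cp_j$.
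- The density $f_j^+$ is a fixed smooth bump of finite Fisher information, rescaled to $[t_j+t_j^{-1/3},\,t_j+2t_j^{-1/3}]$. Hence $\mathcal C(f_j^+)\le\frac12t_j^2+Ct_j^{2/3}\le l_j+Cl_j^{1/3}$.

For $0\le j\le N$, let $f_j$ be the product density on $\mathbb R^N$ whose $k$-th factor is $f_k^+$ if $k=j$ and $f_k^-$ otherwise. These densities have disjoint supports, and
$$
\sum_{j=0}^Np_j\,\mathcal C(f_j)\le\sum_{j=1}^Np_j\big(l_j+Cl_j^{1/3}\big)\le\Psi(H(J)).
\tag{23}
$$
The last step uses both $l_j^{1/3}\le Cl_j$ and Jensen's inequality.

Let $\omega_j$ be a smooth step equal to $0$ below $t_j$ and to $1$ above $t_j+t_j^{-1/3}$. The decoder
$$
d(s)=x_0+\sum_{j=1}^N\omega_j(s_j)(x_j-x_0)
$$
is smooth and bounded, with bounded gradient. It equals $x_j$ on the support of $f_j$.

**The cost of index and residual.** Draw $S_1$ from the kernel $k_0(\cdot|Y)=\sum_j\chi_j(Y)f_j$, and set $S_2=Y-d(S_1)=Y-x_J$. Given $\theta$, the pair $(S_1,S_2)$ has density
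$$
\sum_jf_j(s_1)\,\chi_j(s_2+x_j)\,\pi_{Y|\theta}(s_2+x_j|\theta).
$$
Because the supports are disjoint, its score is
$$
\big(\nabla\ln f_J(S_1),\ \ \nabla\ln\chi_J(Y)+\nabla\ln\pi_{Y|\theta}(Y|\theta)\big).
$$
We have $\mathbb E[\nabla\ln\chi_J(Y)\,|\,Y,\theta]=0$ and $\mathbb E[\mathcal I_{Y|\theta}]=I_m$. By (23), the expected cost of this conditional density is therefore at most the right side of (8).

**The diffeomorphism.** For $\beta\in(0,1)$, replace $k_0$ by the positive kernel $k_\beta=(1-\beta)k_0+\beta\gamma_N$. This is a finite mixture of smooth product densities with smooth weights. The Knothe–Rosenblatt map $R_y$ from $\gamma_N$ to $k_\beta(\cdot|y)$, and its inverse, are thus smooth jointly in $y$ and their argument. Consequently
$$
T_\beta(y,\zeta)=\big(R_y(\zeta),\ y-d(R_y(\zeta))\big)
$$
is a smooth diffeomorphism. Its inverse is given by $y=s_2+d(s_1)$ and $\zeta=R_y^{-1}(s_1)$.

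The conditional density of $T_\beta(Y,\zeta)$ mixes the previous density, with weight $1-\beta$, and $\gamma_N(s_1)\pi_{Y|\theta}(s_2+d(s_1)|\theta)$, with weight $\beta$. The second component has finite expected cost. Convexity of $\mathcal C$ and (22) give (8) as $\beta\to0$. ∎

## Appendix D. Proof of Proposition 3

Almost surely $\sum_j\Gamma_j^{-2}<\infty$, so (9) defines a soft quantizer. Let $J'$ be its index before merging.

Fix $y$. Put $r(x,y)=\gamma_m(y-x)/\pi_Y(y)$ and $\widetilde\Gamma_j=\Gamma_j/r(X_j,y)$. By the Poisson mapping theorem, the points $(\widetilde\Gamma_j,X_j)$ form a Poisson process with intensity $\mathrm dt\otimes\pi_{X|Y=y}$. The weights $\chi_j(y)$ are proportional to $\widetilde\Gamma_j^{-2}$, so they depend only on the first coordinates. After averaging over the ensemble, it follows that:

- $(X_{J'},Y)$ has the law of $(X,Y)$;
- $\widetilde\Gamma_{J'}$ is independent of this pair, and its law is universal.

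Bounding the normalizing sum below by its largest term gives
$$
\mathbb E\ln(1+\widetilde\Gamma_{J'})\le\mathbb E\Big[\ln(1+\Gamma_1)+\Gamma_1^2\int_{\Gamma_1}^\infty\frac{\ln(1+t)}{t^2}\,\mathrm dt\Big]\le C.
$$

**Entropy.** With $r=r(X_{J'},Y)$, we have $\ln(1+\Gamma_{J'})\le\ln(1+\widetilde\Gamma_{J'})+\ln r+1/r$. Here $\mathbb E[1/r\,|X_{J'}]=1$, while $\mathbb E[\ln r\,|X_{J'}]$ is nonnegative with mean $\mathcal M(X)$. Hence
$$
\mathbb E\big[\mathbf 1_{X_{J'}\in\mathcal A}\ln(1+\Gamma_{J'})\big]\le\mathcal M(X)+Cq.
$$
Take the weights $v_0=1-q$ and $v_j=q\alpha(1+\Gamma_j)^{-1-\alpha}$ for $j\ge1$. Their sum has mean one. For a fixed ensemble, Gibbs' inequality gives $H(J)\le-\mathbb E\ln v_J+\ln\sum_jv_j$. Averaging and applying Jensen's inequality to the last term proves the first claim.

**Residual.** We have
$$
Y-x_J=(Y-X_{J'})+(X_{J'}-x_0)\mathbf 1_{X_{J'}\notin\mathcal A}.
$$
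The first term is standard Gaussian and independent of $X_{J'}$. This proves the second claim.

**Fisher information.** Before merging, $\nabla\ln\chi_j(y)=2\big(X_j-\sum_k\chi_k(y)X_k\big)$. A weighted mean minimizes the weighted sum of squared distances, so
$$
\sum_j\chi_j(y)\|\nabla\ln\chi_j(y)\|^2\le4\sum_j\chi_j(y)\,\|X_j-\mathbb E[X|Y=y]\|^2.
$$
The right side has mean $4\,\mathbb E\|X-\mathbb E[X|Y]\|^2$, and merging can only decrease the left side. ∎

## Appendix E. Proofs of Theorems 2.1 and 2.4

**Lower bounds in Theorem 2.1.** Take $V=\mathbb E[X|Y]$. Since $X$ is a function of $\theta$, we have $D\le\mathbb E\|V-X\|^2=\mathrm{DFS}$. By (11) and (12),
$$
\sqrt{\mathcal M(V)}\ge\sqrt{\mathrm{EIG}}-\sqrt{\mathrm{DFS}/2}\ge0.
$$
Apply (7) with $I=(\sqrt{\mathrm{EIG}}-\sqrt{\mathrm{DFS}/2})^2$ and $n=1+\mathrm{DFS}$. Since $0\le\mathrm{EIG}-I\le\sqrt{2\,\mathrm{DFS}\cdot\mathrm{EIG}}$, this proves (3).

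By (6), we also have
$$
\mathrm{EIG}\le2\mathcal M(V)+\mathrm{DFS}\le C(L^\star+\mathrm{DFS}).
$$
Finally, $\mathcal I_Y=I_m-\mathbb E[\mathrm{Cov}(X|Y)]$ by [1, Proposition 2]. Therefore
$$
L^\star\ge L(\mathrm{id})=-\tfrac12\ln\big|I_m-\mathbb E[\mathrm{Cov}(X|Y)]\big|\ge\tfrac12\mathrm{DFS},
$$
and so $\mathrm{EIG}\le CL^\star$.

**Upper bounds in Theorem 2.1.** Write $I=\mathrm{EIG}$. Average (8) over the ensemble, using that $\Psi$ is concave and increasing. Apply Proposition 3 with $\mathcal A=\mathbb R^m$ and $\alpha=1/(1+I)$. This gives
$$
U^\star\le\Psi\big(I+\ln(1+I)+C\big)+2\,\mathrm{DFS},
$$
which proves (4). Since $\mathrm{DFS}\le2I$, it also proves $U^\star\le CI$ whenever $I$ exceeds a fixed positive constant.

It remains to treat small $I$. If $I=0$, then $X$ is constant and $U(\mathrm{id})=0$. Otherwise, let $b(x)=\mathbb E\,e^{-\|x-X\|^2/8}$. By (13),
$$
\mathbb E[1-b(X)]\le\mathbb E[-\ln b(X)]\le I.
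$$
Choose $x_0$ with $1-b(x_0)\le I$. Then $\mathbb E\min\{\|X-x_0\|^2,4\}\le CI$. For $\|x-x_0\|\ge2$,
$$
b(x)\le e^{-\|x-x_0\|^2/32}+\mathbb P(\|X-x_0\|>1)\le e^{-\|x-x_0\|^2/32}+CI.
$$
If $I$ is small enough, this implies $-\ln b(x)\ge c\min\{\|x-x_0\|^2,\ln(1/I)\}$ for those $x$. Combining the two ranges of $x$, we obtain
$$
\mathbb E\min\{\|X-x_0\|^2,\ln(1/I)\}\le CI.
$$

Now take $\mathcal A=\{x:\|x-x_0\|^2>\ln(1/I)\}$ and $\alpha=1$. Then $q\le CI/\ln(1/I)$, so $h_2(q)\le CI$. By Proposition 3, each of the three terms of (8) has mean at most $CI$. This completes the proof of (2). ∎

**Proof of Theorem 2.4.** For the lower bound, take $V=\mathbb E[\mathrm{Cov}(Y|\theta)]^{-1/2}Y$, so that $D=m$. Applying (10) conditionally on $\theta$ gives $h(V|\theta)\ge\frac m2\ln(2\pi e)-B$. Hence
$$
\mathcal M(V)\ge h(V)-\tfrac m2\ln(2\pi e)\ge\mathrm{EIG}-B.
$$
Apply (7) with $I=(\mathrm{EIG}-B)_+$ and $n=1+m$.

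For the upper bound, change the data linearly so that $\mathbb E[\mathcal I_{Y|\theta}]=I_m$. Then $\mathcal I_Y\preceq I_m$ and $h(Y|\theta)\le\frac m2\ln(2\pi e)+B$. By (10),
$$
\mathcal M(Y)\le\mathrm{EIG}+B+m/2.
$$
Apply Proposition 3 to the signal $Y$ observed as $Y+Z'$, with $\mathcal A=\mathbb R^m$ and $\alpha=1/(1+\mathcal M(Y))$. The resulting index is a soft quantization of $Y$, with weights $\bar\chi_j(y)=\mathbb E[\chi_j(y+Z')]$.

Since $\nabla\bar\chi_j(y)=\mathbb E[Z'\chi_j(y+Z')]$, the Cauchy–Schwarz inequality gives $\mathbb E\|\nabla\ln\bar\chi_J(Y)\|^2\le m$. On average over the ensemble, $\mathbb E\|Y-x_J\|^2\le4m$ by the triangle inequality. Therefore (8) yields
$$
U^\star\le\Psi\big(\mathcal M(Y)+\ln(1+\mathcal M(Y))+C\big)+2m,
$$
which is the stated bound. ∎
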